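# The Price of an Unknown Horizon in Cost-Aware Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many steps a learner needs before its total reward divided by its total cost is within $\varepsilon$ of the optimal ratio. The process is finite and communicating, with known rewards and costs $0\le r\le c\le 1$, a known diameter bound, and unknown transitions. Let $J$ be the average cost of an optimal policy, which the learner is not told. If the horizon is known, $\tilde\Theta(J^{-1}\varepsilon^{-2})$ steps are necessary and sufficient. If neither the horizon nor $\varepsilon$ is known, a bound $\tilde O(J^{-\alpha}\varepsilon^{-\beta})$ is attainable if and only if $\beta\ge2$ and $(\alpha-1)\beta\ge2$. If only $\varepsilon$ is known, and the failure probability is at most $\varepsilon$, the best bound linear in $1/J$ is $e^{1/\varepsilon}/J$, up to polynomial factors in $1/\varepsilon$ and logarithms. All upper bounds carry a polynomial factor in the size and diameter of the model.

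## Introduction and Main Results

Suttle et al. (2021) introduced cost-aware Markov decision processes (CAMDPs) and proved asymptotic convergence results for two algorithms. They proposed using these online, for instance to maximize the Omega ratio of a portfolio, and left finite-time analysis open. We ask how good a finite-time guarantee for online ratio maximization can be, whatever the algorithm.

In ordinary reinforcement learning, the doubling trick removes the need to know the horizon. For ratios, no device can do so without loss. A learner that is accurate early must have paid a large cost early. If a better but slower action appears later, that cost remains in the denominator, and diluting it takes a long time.

Consider a finite CAMDP $(\mathcal S,\mathcal A,p,r,c)$ with $S$ states and $A$ actions.

**Assumption 1.** *We have $0\le r\le c\le1$ and $c>0$. The diameter is at most $D\ge1$: each state can be reached from each other state in at most $D$ expected steps.*

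The first condition is a normalization. Given any $r\ge0$ and $c>0$, replacing $c$ by $r+c$ and rescaling turns each ratio $x$ into $x/(1+x)$.

Let $x$ range over the invariant state-action distributions, and set
$$\rho^*=\max_x\frac{\langle x,r\rangle}{\langle x,c\rangle},\qquad \hat g(\rho)=\max_x\langle x,r-\rho c\rangle .$$
Thus $\hat g(\rho)$ is the optimal gain of the auxiliary MDP of (Suttle et al., 2021). Let $J$ be the largest average cost $\langle x,c\rangle$ among the $x$ attaining $\rho^*$. Then
$$\hat g(\rho^*)=0,\qquad \hat g(\rho)\ge(\rho^*-\rho)J. \tag{1}$$

A *learner* knows $r$, $c$, $D$ and a failure probability $\delta$. It controls one trajectory $s_1,a_1,s_2,\dots$ from an arbitrary initial state. Let $r_i,c_i$ be its reward and cost at step $i$, and $R_n,C_n$ their sums over $n$ steps. Its *shortfall* is $X_n=\rho^*C_n-R_n$. It is *$\varepsilon$-accurate at time $n$* if $X_n\le\varepsilon C_n$, that is, if $R_n/C_n\ge\rho^*-\varepsilon$.

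Write $\Gamma=DS^2A$. The symbols $\kappa_0,\kappa_1,\dots$ and $\lesssim$ involve positive constants, and $\tilde O$ hides powers of $\ln(2\Gamma/(\mu\varepsilon\delta))$. Constants and powers are absolute, except that in Theorem 2(ii) they may depend on $\beta$.

**Theorem 1 (horizon known).**

*(i) Let $S=3$, $A=2$, $D=200$, $\mu\le1/4$, $\varepsilon\le\kappa_0$ and $n\le\kappa_0/(\mu\varepsilon^2)$. No learner is $\varepsilon$-accurate at time $n$ with probability at least $0.99$ on every CAMDP that satisfies Assumption 1 and has $J\ge\mu$.*

*(ii) Under Assumption 1, some learner that is told $n$ achieves, with probability at least $1-\delta$,*
$$\rho^*-R_n/C_n\lesssim\sqrt{\Gamma\ln^5(2\Gamma n/\delta)/(Jn)} .$$

Now fix $S,A,D,\delta$ and a learner that is told neither the horizon nor $\mu$. Let $N(\mu,\varepsilon)\le\infty$ be the least positive integer with the following property. On every CAMDP that satisfies Assumption 1 and has $J\ge\mu$, and at each $n\ge N(\mu,\varepsilon)$, the learner is $\varepsilon$-accurate with probability at least $1-\delta$.

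**Theorem 2 (horizon and accuracy unknown).**

*(i) Let $S=3$, $A=2$, $D=200$ and $\delta=0.01$. For every learner and all $\mu\le1/4$, $\varepsilon\le\kappa_0$ and $\eta>0$,*
$$\mu\varepsilon^2N(1/4,\eta)\le\kappa_0\quad\Longrightarrow\quad N(\mu,\varepsilon)>\kappa_0/(\mu\eta^2).$$

*(ii) For all $S,A,D,\delta$ and $\beta\ge2$, some learner has $N(\mu,\varepsilon)=\tilde O(\Gamma\mu^{-1-2/\beta}\varepsilon^{-\beta})$ for all $\mu,\varepsilon\in(0,1]$.*

**Corollary 1.** *In the setting of Theorem 2(i), the following hold for bounds valid for all $\mu,\varepsilon\in(0,1]$.*

*(a) $N(\mu,\varepsilon)=\tilde O(\mu^{-\alpha}\varepsilon^{-\beta})$ is attainable if and only if $\beta\ge2$ and $(\alpha-1)\beta\ge2$.*

*(b) If $N(1/4,\varepsilon)=\tilde O(\varepsilon^{-2})$, then $N(\mu,\varepsilon)=\tilde\Omega(\mu^{-2}\varepsilon^{-2})$ for $\mu\le1/4$ and $\varepsilon\le\kappa_0$.*

*(c) $N(\mu,\varepsilon)\le\varphi(\varepsilon)/\mu$ is unattainable for every finite function $\varphi$.*

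By (b), the loss relative to Theorem 1 occurs in the leading $\varepsilon^{-2}$ term. Telling the learner $\varepsilon$ restores linear dependence on $1/\mu$, up to logarithms, at an exponential price.

**Theorem 3 (only the accuracy known).**

*(i) Let $\varepsilon\le1/10$ and $\delta\le1/4$. There are $S=A=D\le\varepsilon^{-2}$ such that every learner, even one told $\varepsilon$, has*
$$N(\mu,\varepsilon)>e^{-10}\varepsilon^5\,e^{(1-2\delta)/\varepsilon}/\mu\qquad\text{for some }\mu\in[e^{-2/\varepsilon^3},1].$$

*(ii) For all $S,A,D,\delta$ and all $\varepsilon$ below an absolute constant, some learner that is told $\varepsilon$ has*
$$N(\mu,\varepsilon)\le\frac{\Gamma e^{1/\varepsilon}}{\mu}\,\mathrm{poly}\Big(\frac1\varepsilon,\ln\frac{\Gamma}{\mu\delta}\Big)\qquad\text{for all }\mu\in(0,1].$$

In (i), $\ln(1/\mu)$ and $\Gamma$ are polynomial in $1/\varepsilon$, so neither can absorb the exponential. For $\delta\le\varepsilon$ the exponentials in (i) and (ii) agree up to a constant factor.

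The lower bounds apply to any single-trajectory implementation of the algorithms of (Suttle et al., 2021). They concern the ratio actually earned, and do not restrict how fast an *estimate* of $\rho^*$ can converge (Remark 1). We do not optimize the dependence on $S,A,D$, and we make no claim of computational efficiency.

## Literature Review: Finite-Time Results for Ratio Objectives

With constant costs, $X_n$ is the usual regret, and the bounds of (Jaksch et al., 2010) need no knowledge of the horizon. The reach of the doubling trick for bandits is examined in (Besson and Kaufmann, 2018). Recent work gives the optimal sample complexity of average-reward MDPs (Zurek and Chen, 2026) and rates for RVI Q-learning (Kar et al., 2026). For semi-Markov processes, where holding times play the role of costs, (Yu et al., 2025) proves almost sure convergence.

The closest upper bounds are in (Fruit and Lazaric, 2017), which controls the semi-Markov analogue of $X_n$. To bound the ratio one also needs a lower bound on $C_n$. The smallest cost supplies one, but it can be arbitrarily smaller than $J$. Budgeted bandits (Cayci et al., 2020) avoid the issue by stopping at a prescribed total cost. A ratio of expected totals is studied in (Cesa-Bianchi et al., 2021), in a sequential testing model.

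The closest impossibility result we know is (Mannor and Shimkin, 2008), which shows that no-regret play can fail for ratio payoffs against an arbitrary opponent. Our environments are stationary, and the obstruction disappears when the horizon is known. Trade-offs resembling Corollary 1 arise in other bandit problems (Lattimore, 2015; Hadiji, 2019). The exponential schedule behind Theorem 3 is in the spirit of one-way trading (El-Yaniv et al., 2001).

Lemmas 3 and 4 adapt standard tools: optimism with doubling episodes (Jaksch et al., 2010), a span constraint (Bartlett and Tewari, 2009), and total-variance bounds (Azar et al., 2017; Fruit et al., 2020).

## The Track Record of a Portfolio as a Hard CAMDP

Suppose that in each period a portfolio exceeds its target return by one unit, misses it by one unit, or meets it. Call these states $+$, $-$ and $0$, and put
$$r(+)=1,\quad r(-)=r(0)=0,\qquad c(\pm)=1,\quad c(0)=0 .$$
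Then $R_n/C_n=\Omega_n/(1+\Omega_n)$, where $\Omega_n$ is the Omega ratio (Keating and Shadwick, 2002) of the first $n$ returns.

There are two assets. From any state, asset $a$ leads to $+$, $-$, $0$ with probabilities $q_a\theta_a$, $q_a(1-\theta_a)$, $1-q_a$. We take $q_1=1/2$, $q_2=2\mu$ and $s_1=-$, and call this model $\mathcal P(\theta_1,\theta_2)$. Its diameter is at most $200$ when $\theta_1\in I:=[0.01,0.99]$.

More generally, call a model *memoryless* if the next-state law $p_a$ depends only on the action, $r=r(s)$, and $c=c'(s)+c''(a)$, with $0\le r\le c\le1$. Zero costs are allowed. Put $\bar r_a=p_ar$ and $\bar c_a=p_ac'+c''(a)$. Call the model *regular* if, among actions with $\bar c_a>0$, the ratio $\bar r_a/\bar c_a$ has a unique maximizer $a^*$ and a positive maximum. We then let $\rho^*$ be that maximum and $J=\bar c_{a^*}$.

The *$\sigma$-perturbation* of such a model has costs $\sigma+(1-\sigma)c$ and transitions $(1-\sigma^2)p_a+\sigma^2\,\mathrm{Unif}(\mathcal S)$. These perturbations are our actual hard instances. All their costs and transition probabilities are positive, so every stationary policy is ergodic. The diameter bounds that we use are preserved.

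## Proofs of the Lower Bounds

The first lemma lets us compute with $\sigma=0$. A *strategy* is a map from finite histories to distributions on actions.

**Lemma 1.** *Fix $r$, $c$, the initial state and a learner. There is one strategy with the following property for every regular memoryless model with these $r,c$, and all $n,\varepsilon$. If the learner is $\varepsilon$-accurate at time $n$ with probability at least $1-\delta$ on all sufficiently small perturbations, then so is the strategy on the model itself. Moreover, the perturbed values of $\rho^*$ and $J$ converge to the unperturbed ones.*

*Proof.* In a memoryless model, an invariant $x$ with action marginal $x(a)$ has $\langle x,r\rangle=\sum_ax(a)\bar r_a$ and $\langle x,c\rangle=\sum_ax(a)\bar c_a$. After perturbation, an action with $\bar c_a=0$ has ratio at most $\sigma$, and the other ratios converge. So $a^*$ is the only optimal action for small $\sigma$, which proves the last claim.

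For each $\sigma$ the learner defines a strategy that does not depend on the transitions. There are countably many histories, so these strategies converge pointwise along some sequence $\sigma\to0$. The probability of each history converges along this sequence. A history with $X_n>\varepsilon C_n$ at $\sigma=0$ also has this property for small $\sigma$. There are finitely many such histories of length $n$, so their limiting probability is at most $\delta$. □

Two evaluation times already conflict, even if both are announced.

**Lemma 2.** *Let $S=3$, $A=2$, $D=200$, $\mu\le1/4$, $\eta\le\varepsilon\le\kappa_0$ and $t\le n$. Suppose that $\mu t\varepsilon^2\le\kappa_0$ and $\mu n\eta^2\le\kappa_0$. Under Assumption 1, no learner has both of the following guarantees, each with probability at least $0.99$:*

- *it is $\eta$-accurate at time $t$ whenever $J\ge1/4$;*
- *it is $\varepsilon$-accurate at time $n$ whenever $J\ge\mu$.*

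*Proof.* Suppose that a learner has both, and take the strategy from Lemma 1. It has the first guarantee on $\mathcal P(\theta,\theta')$ for $\theta\in I$ and $\theta'<\theta$, where $\rho^*=\theta$ and $J=1/2$. Letting $\theta'\uparrow\theta$ gives
$$\Pr\nolimits_{\mathcal P(\theta,\theta)}(\theta>R_t/C_t+\eta)\le0.01\qquad(\theta\in I). \tag{2}$$

*Early accuracy forces spending.* Draw $\theta$ uniformly from $[0,1]$ and run the strategy on $\mathcal P(\theta,\theta)$. Condition on a history up to $s_t$ with $C_t=m+1$ and $R_t=y$. The posterior density of $\theta$ is $(m+1)\Pr(\mathrm{Bin}(m,\theta)=y)$, which is the density of the $(y+1)$st smallest of $m+1$ uniform variables. With $x=y/(m+1)$, Lemma A.3.1 gives
$$\Pr(\theta>x\mid\text{history})=\Pr(\mathrm{Bin}(m+1,x)\le y)\ge1/2 .$$
The same lemma bounds the posterior density on $I$ by $\kappa_1\sqrt{C_t}$.

Put $z=(4\kappa_1\eta)^{-2}$. If $C_t\le z$, then $I\cap[x,x+\eta]$ has posterior probability at most $1/4$. In that case the event $\{\theta>x+\eta\}\cup\{\theta\notin I\}$ has posterior probability at least $1/4$. By (2), its overall probability is at most $0.03$, so $\Pr(C_t\le z)\le0.12$. We may therefore fix $\theta\in I$ with
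$$\Pr\nolimits_{\mathcal P(\theta,\theta)}(C_t\le z)\le0.13 .$$

*The slow asset may be better.* Let $\Delta=\kappa_2\varepsilon$, where $\kappa_2>4$ satisfies $\exp(-\kappa_2^2/(128\kappa_1^2))\le0.01$. We choose $\kappa_0$ small in terms of $\kappa_1$ and $\kappa_2$; in particular $\Delta\le0.01$. The model $\mathcal P(\theta,\theta+\Delta)$ has $\rho^*=\theta+\Delta$ and $J=2\mu$, so the second guarantee applies to it.

Over $t$ steps, its relative entropy with respect to $\mathcal P(\theta,\theta)$ is at most
$$2\mu t\Delta^2/(\theta(1-\theta))\le204\kappa_2^2\kappa_0 .$$
By Pinsker's inequality, $C_t>z$ has probability at least $0.86$ in this model too. We work in it from now on.

*The early cost is not diluted in time.* Let $Z$ count the visits to $\pm$ up to time $n$ that are caused by asset 2. Since $EZ\le2\mu n\le32\kappa_0\kappa_1^2z$, we have $Z\le z/2$ with probability at least $0.99$.

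Let $\Xi$ be the sum of $r_i-\theta_{a_{i-1}}$ over the steps $2\le i\le n$ with $s_i\ne0$. Hoeffding's lemma, applied step by step, gives $E\exp(\Delta\Xi-\Delta^2C_n/8)\le1$. So $\Xi\le\Delta(C_n+z)/8$, except with probability $e^{-\Delta^2z/8}\le0.01$.

With probability at least $0.84$ all three events hold. Then $C_n>z$ and
$$X_n=\rho^*+\Delta(C_n-1-Z)-\Xi\ \ge\ \Delta(C_n-Z)-\Xi\ \ge\ \Delta C_n/4>\varepsilon C_n .$$
This contradicts the second guarantee. □

*Proof of Theorems 1(i) and 2(i).* Theorem 1(i) follows from Lemma 2 with $t=n$ and $\eta=\varepsilon$. It gives
$$N(\mu,\varepsilon)>\kappa_0/(\mu\varepsilon^2), \tag{3}$$
which implies the conclusion of Theorem 2(i) whenever $\eta>\varepsilon$.

For $\eta\le\varepsilon$, take $t=N(1/4,\eta)$ and $n=\max\{t,N(\mu,\varepsilon)\}$, which we may assume finite. Lemma 2 forces $\mu n\eta^2>\kappa_0$. Since $\mu t\eta^2\le\kappa_0$, we have $n=N(\mu,\varepsilon)$. □

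For the exponential bound we repeat the conflict along a ladder of ever slower and slightly better actions.

*Proof of Theorem 3(i).* Let $k-1=\lfloor(1-2\varepsilon)/\varepsilon^2\rfloor$ and $u=\varepsilon^2/2$. Put $\theta_j=j\varepsilon^2$ for $0\le j<k$, $\theta_k=1$, and $q_j=e^{-j/\varepsilon}$. States and actions are both $\{0,\dots,k\}$, the initial state is $1$, and
$$r(s)=\theta_su,\qquad c(s,a)=u\,\mathbf 1\{s\ne0\}+\tfrac12\mathbf 1\{a=0\}.$$
For $1\le j\le k$, the model $\mathcal M_j$ has these transitions:

- action $0$ leads to a uniformly random state;
- action $a\in\{1,\dots,j\}$ leads to state $a$ with probability $q_a$, and otherwise to $0$;
- actions $a>j$ lead to $0$.

The diameter is at most $k+1\le\varepsilon^{-2}$. Action $0$ has ratio below $2u=\theta_1$. So $\mathcal M_j$ is regular, with $\rho^*=\theta_j$ and $J=uq_j$.

Set $\mu_j=uq_j/2\ge e^{-2/\varepsilon^3}$ and $\Phi=e^{-10}\varepsilon^5e^{(1-2\delta)/\varepsilon}$. Suppose that $N(\mu_j,\varepsilon)\le n_j:=\lfloor\Phi/\mu_j\rfloor$ for every $j$. Under the strategy of Lemma 1, the event
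$$E_j=\{R_{n_j}\ge(\theta_j-\varepsilon)C_{n_j}\}$$
has probability at least $1-\delta$ in $\mathcal M_j$. Note that $q_jn_j\le4\Phi/\varepsilon^2$ and $q_{j+1}n_j\le\varepsilon^3$.

*One trajectory meets most deadlines.* Work in $\mathcal M_k$. For $j<k$, the chance that some action $a>j$ leads to state $a$ by time $n_j$ is at most $\varepsilon^3$. Coupling with $\mathcal M_j$ gives $\Pr(E_j)\ge1-\delta-\varepsilon^3$. Let $F$ be the event that no such transition occurs for any $j<k$. Then $\Pr(F)\ge1-\varepsilon$.

Let $U$ count the visits to state $k$ caused by action $k$ up to time $n_k$. By Markov's inequality, the event
$$E=F\cap E_k\cap\{U\le q_kn_k/\varepsilon\}$$
has probability at least $1-\delta-2\varepsilon$. Hence $\Pr(E\cap E_j)\ge1-2\delta-3\varepsilon$ for each $j$. Fix a trajectory in $E$ on which $W\ge(k-2)(1-2\delta-3\varepsilon)$ of the events $E_2,\dots,E_{k-1}$ hold.

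*Each deadline met multiplies the cost.* If a state is reached through action $0$, credit its reward to the step at which that action was taken. This reward is at most $u=\theta_1/2$, while the action costs an extra $1/2$. On $F$, every step $i\le n_j$ is therefore credited with at most $\theta_jc_i$. Moving rewards earlier cannot decrease their partial sums. For $j<k$, summation by parts now gives
$$\theta_jC_{n_j}-R_{n_j}\ge\varepsilon^2Y_{j-1},\qquad\text{where }Y_j=C_{n_1}+\dots+C_{n_j}.$$
Thus $E_j$ implies $C_{n_j}\ge\varepsilon Y_{j-1}$, that is, $Y_j\ge(1+\varepsilon)Y_{j-1}$. Since $Y_1\ge u$,
$$u(1+\varepsilon)^W\le Y_{k-1}\le kC_{n_k}.$$

*The last action must supply half of the cost.* Apart from $uU$, all cost earns at a ratio of at most $1-2\varepsilon$. So $C_{n_k}-R_{n_k}\ge2\varepsilon(C_{n_k}-uU)$, and $E_k$ gives $C_{n_k}\le2uU$. Consequently
$$(1+\varepsilon)^W\le2kU\le8\varepsilon^{-5}\Phi=8e^{(1-2\delta)/\varepsilon-10}.$$
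However, $k-2\ge(1-3\varepsilon)/\varepsilon^2$ and $\ln(1+\varepsilon)\ge\varepsilon(1-\varepsilon/2)$. These give $(1+\varepsilon)^W\ge e^{(1-2\delta)/\varepsilon-7}$, a contradiction. □

## Proofs of the Upper Bounds

We first obtain a regret bound for the auxiliary MDP that scales with the cost paid. Put $H=2D$ and $p_i=p(\cdot\mid s_i,a_i)$.

**Lemma 3.** *Let $h_i:\mathcal S\to[0,H]$ be chosen before $s_{i+1}$ is drawn, and let $V_i=\mathrm{Var}_{p_i}(h_i)$. Fix $\zeta\in(0,1]$ and $\ell>0$. With probability at least $1-2e^{-\ell}$, the following holds for every $n$. If $h_1,\dots,h_n$ form at most $M$ blocks of identical functions, and numbers $y_i\ge-2c_i$ and $d_i\ge0$ satisfy*
$$y_i+h_i(s_i)\le p_ih_i+2\sqrt{d_iV_i}+Hd_i\qquad(i\le n), \tag{4}$$
*then $\sum_{i\le n}y_i\le\zeta C_n+(32H/\zeta)\big(2\sum_{i\le n}d_i+\ell+M\big)$.*

*Proof.* Put $\lambda=\zeta/(16H)$, $V=\sum V_i$ and $b_i=\lambda V_i+2d_i/\lambda$. The last two terms of (4) sum to at most $b_i$.

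Both $f_i=h_i$ and $f_i=h_i^2/(2H)$ take values in $[0,H]$ and have variance at most $V_i$ under $p_i$. By Lemma A.2.2 and telescoping within blocks, with the stated probability both choices satisfy
$$\textstyle\sum_i(p_if_i-f_i(s_i))\le\lambda V+\ell/\lambda+MH .$$
Let $T=(2\sum d_i+\ell)/\lambda+MH$ and $Z=2\lambda V+T$. The first choice gives $\sum y_i\le Z$.

By (4), $h_i(s_i)-p_ih_i\le2c_i+b_i$. Therefore
$$V_i\le p_i\big(h_i-h_i(s_i)\big)^2\le p_ih_i^2-h_i(s_i)^2+2H(2c_i+b_i).$$
The second choice now gives $V\le2H(Z+2C_n)$. Hence $Z\le\frac\zeta4(Z+2C_n)+T$, and so $Z\le\zeta C_n+2T$. □

**The optimistic routine.** Its inputs are a price $\rho$, a time limit $t$ and a number $\ell\ge1+\ln t$. It starts with no data. For a pair with $m\ge1$ samples and empirical law $\hat p$, call a distribution $q$ *plausible* if
$$\big|\sqrt{q(s')}-\sqrt{\hat p(s')}\big|\le2\sqrt{\ell/m}\quad\text{for all }s'.$$
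If $m=0$, every $q$ is plausible. At the start, and whenever a visit count reaches a power of two, the routine maximizes $g$ subject to
$$g+h(s)\le(r-\rho c)(s,\pi(s))+q_sh\qquad(s\in\mathcal S).$$
Here $h$ ranges over $[0,H]^{\mathcal S}$, $\pi$ over deterministic policies, and $q_s$ over plausible laws for $(s,\pi(s))$. It then follows $\pi$. Define
$$K=40000\,\Gamma\ell^2,\qquad w(z)=\max\{\sqrt{Kz},K\}.$$
In Lemmas 4–6, totals are counted from the start of the procedure in question.

**Lemma 4.** *Conditionally on the past, with probability at least $1-6S^2Ate^{-\ell}$, for all $n\le t$,*
$$R_n-\rho^*C_n\le w(C_n), \tag{5}$$
*and, if $-1\le\rho\le\rho^*$,*
$$R_n-\rho C_n\ge n\hat g(\rho)-w(C_n). \tag{6}$$

*Proof.* We apply Lemma 3 to two sequences of functions, for each $\zeta\in\{1,1/2,1/3,\dots,1/t\}$.

For (5), let $h^*\in[0,H]^{\mathcal S}$ solve the optimality equation at price $\rho^*$ (Lemma A.1.1). Then (4) holds with $h_i=H-h^*$, $y_i=r_i-\rho^*c_i$ and $d_i=0$.

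For (6), Lemma A.2.1 shows that the true laws are always plausible, except with probability $2S^2Ate^{-\ell}$. The true gain and bias are then feasible, so $g\ge\hat g(\rho)\ge0$.

Let $h_i$, $q$ and $m_i$ be the function, law and sample count used at step $i$, and put $d_i=16S\ell/\max\{1,m_i\}$. Then $\sum_{s'}(\sqrt q-\sqrt{p_i})^2\le d_i$. Write
$$q-p_i=2\sqrt{p_i}(\sqrt q-\sqrt{p_i})+(\sqrt q-\sqrt{p_i})^2$$
and pair this with $h_i-p_ih_i$. The Cauchy–Schwarz inequality gives $(q-p_i)h_i\le2\sqrt{d_iV_i}+Hd_i$. Thus (4) holds with $y_i=\hat g(\rho)-r_i+\rho c_i\ge-2c_i$.

At the $v$th visit to a pair, $\max\{1,m_i\}\ge v/2$, so $\sum d_i\le32S^2A\ell^2$. Also $M\le3SA\ell$. In both cases Lemma 3 gives $\sum y_i\le\zeta C_n+K/(9\zeta)$. Taking $1/\zeta=\lceil3\sqrt{C_n/K}\rceil\le t$ makes this at most $w(C_n)$. □

Call a run of the routine *good* if these conclusions hold throughout it.

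**The test.** For a budget $B\ge K$, $\mathrm{Test}(\rho,B,t)$ runs the routine. After each step it checks the following in order, and stops at the first that applies:

1. reject if $R<\rho C-w(C)$;
2. accept if $C\ge B$;
3. reject if $t$ steps have been taken.

**Lemma 5.** *Let $\rho\in[-1,2]$ and $\tau=\sqrt{K/B}$, and suppose that the run is good.*

*(a) At all times $C\le B+1$ and $X\le(\rho^*-\rho)C+2w(C)$.*

*(b) If the test accepts, then $\rho^*\ge\rho-2\tau$.*

*(c) If $\rho\le\rho^*-\tau$ and $Jt\ge3B$, then the test accepts.*

*Proof.* One step increases $C$ by at most $1$ and $\rho C-R$ by at most $2\le w(C)$, which gives (a). On acceptance $w(C)\le\tau C$, and (5) gives (b).

For (c), inequality (6) rules out the first rejection. If time $t$ were reached with $C<B$, then (1), (6) and (5) would give
$$tJ(\rho^*-\rho)\le(\rho^*-\rho)C+2w(C)<3(\rho^*-\rho)B,$$
contrary to $Jt\ge3B$. □

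**The search.** $\mathrm{Search}(m,t)$ starts with $L_0=0$. At level $k=1,\dots,m$ it sets $\tau_k=2^{-k-2}$ and $B_k=K/\tau_k^2$. It runs $\mathrm{Test}(\rho,B_k,t)$ at each of the nine prices
$$L_{k-1}-\tau_k,\ L_{k-1},\ \dots,\ L_{k-1}+7\tau_k .$$
It lets $L_k$ be the maximum of $L_{k-1}$ and the numbers $\rho-2\tau_k$ for accepted $\rho$. It returns $L_m$.

**Lemma 6.** *Let $\gamma=\min\{1,\sqrt{K/(Jt)}\}$, and suppose that all runs are good.*

*(a) The search takes at most $9mt$ steps and has cost $C\lesssim4^mK$.*

*(b) $0\le\rho^*-L_k\le\max\{2^{-k},14\gamma\}$ for every $k$.*

*(c) At all times $X\lesssim\gamma C+m\,w(C)$.*

*(d) If $Jt\ge192K$, the completed search has $C\ge\min\{4^mK,Jt/12\}$.*

*Proof.* Part (a) and the bound $L_k\le\rho^*$ follow from Lemma 5(a,b). Call level $k$ *timely* if $3B_k\le Jt$. The timely levels form an initial segment.

Suppose that level $k$ is timely and $\rho^*-L_{k-1}\le2^{1-k}=8\tau_k$. Then one of its prices lies in $(\rho^*-2\tau_k,\rho^*-\tau_k]$. That price is accepted, so $\rho^*-L_k\le2^{-k}$ and the level costs at least $B_k$. At the first level $k$ that is not timely, $2^{1-k}\le14\gamma$. Since $L_k$ never decreases, this proves (b).

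For (d), level 1 is timely, and the last timely level $k$ has either $k=m$ or $12B_k>Jt$.

For (c), consider a test at level $k$ that has paid $z\le2B_k$. By Lemma 5(a) and part (b), its shortfall is at most $(14\gamma+9\tau_k)z+2w(z)$. Also $\tau_kz\le\sqrt{2Kz}$. Sum over the at most $9m$ tests. □

Our learners work in rounds. If round $j$ makes at most $Q_j$ runs, each with time limit at most $t_j$, it uses
$$\ell_j=\ln(12S^2At_jQ_jj^2/\delta).$$
By Lemma 4, all runs are good with probability at least $1-\delta$, and we argue on this event. Write $K_j$ and $\gamma_j$ for the values of $K$ and $\gamma$ in round $j$.

*Proof of Theorem 1(ii).* Put $m=\lceil\log_22n\rceil$ and $t=\lfloor n/(9m)\rfloor$, and use one round with $t_1=n$ and $Q_1=9m+1$. Run $\mathrm{Search}(m,t)$, and then run the routine at price $L_m$ for the remaining steps. If $t=0$, act arbitrarily.

If $Jt<192K$, the claim follows from $X_n\le C_n$. Otherwise Lemma 6(d) gives $C_n\ge Jt/12\ge K$. Since $2^{-m}\le\gamma$, Lemma 6(b,c) and (6) give $X_n\lesssim\gamma C_n+m\,w(C_n)$. Hence
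$$X_n/C_n\lesssim m\sqrt{K/(Jt)}\lesssim\sqrt{m^3K/(Jn)} .\qquad\square$$

Without a horizon, the learner must limit how fast it spends. The exponent $\beta$ sets this limit.

*Proof of Theorem 2(ii).* Round $j$ is $\mathrm{Search}(j,t_j)$ with $t_j=\lceil\Gamma2^{\beta j}\rceil$. Let $J\ge\mu$, and let time $n$ fall in round $P\ge2$. Put $K=K_P$ and $\Lambda=K/\Gamma$, and let $z_j$ be the cost paid so far in round $j$. By Lemma 6(c),
$$X_n\le\kappa_3\Big(\sum_{j\le P}\gamma_jz_j+P^2w(C_n)\Big).$$
The rounds with $\gamma_j\le\varepsilon/(2\kappa_3)$ contribute at most $\varepsilon C_n/2$ through the sum.

In every round, $2^{\beta j}\le\Lambda/(\mu\gamma_j^2)$. Since $\beta\ge2$ and $\gamma_j\le1$, Lemma 6(a) gives
$$z_j\lesssim4^jK\le K\Lambda\mu^{-2/\beta}\gamma_j^{-2}.$$
Each remaining round therefore has $\gamma_jz_j\lesssim K\Lambda\mu^{-2/\beta}/\varepsilon$. It follows that $X_n\le\varepsilon C_n$ whenever
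$$C_n\ge\kappa_4P^4\Lambda^2\,\Gamma\mu^{-2/\beta}\varepsilon^{-2}. \tag{7}$$

Suppose that, for a large enough $\kappa_5$,
$$2^{\beta P}\ge(\kappa_5P^4\Lambda^2)^{\beta/2}\mu^{-1-2/\beta}\varepsilon^{-\beta}. \tag{8}$$
Then Lemma 6(d) applies to round $P-1$ and gives $C_n\gtrsim\Gamma\min\{4^P,\mu2^{\beta P}\}$. By (8), both terms of the minimum are at least $\kappa_5P^4\Lambda^2\mu^{-2/\beta}\varepsilon^{-2}$, so (7) holds.

Finally, $\Lambda$ is at most polynomial in $P$ and $\ln(\Gamma/\delta)$. So (8) holds for all $P\ge P_0$, where $2^{\beta P_0}=\tilde O(\mu^{-1-2/\beta}\varepsilon^{-\beta})$. The rounds before $P_0$ take at most $9P_0^2t_{P_0}$ steps. □

*Proof of Corollary 1.* Sufficiency in (a) is Theorem 2(ii), and (3) forces $\beta\ge2$. For any $\beta'>\beta$, the assumed bound gives $N(1/4,\eta)\le\eta^{-\beta'}$ for small $\eta$. Theorem 2(i) with $\varepsilon=\kappa_0$ and $\mu=\eta^{\beta'}$ gives $N(\mu,\kappa_0)>\kappa_0\mu^{-1-2/\beta'}$. Hence $\alpha\ge1+2/\beta$.

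For (b), apply Theorem 2(i) with $\eta^2$ equal to $\mu\varepsilon^2$ times a sufficiently large polylogarithmic factor, using (3) if $\eta>\varepsilon$.

For (c), fix $\eta$ and take $\mu$ small. Theorem 2(i) gives $\varphi(\kappa_0)>\kappa_0/\eta^2$, which cannot hold for all $\eta$. □

When $\varepsilon$ is known, the learner can tie its spending to the best ratio found so far.

*Proof of Theorem 3(ii).* Put
$$\eta=\varepsilon^3,\quad\varepsilon'=\varepsilon-\varepsilon^2,\quad m=\lceil\log_2(1/\eta)\rceil,\quad t_j=2^j,\quad Q_j=9m+1,\quad G_j=jK_j/\eta^3 .$$
Round $j$ first runs $\mathrm{Search}(m,t_j)$, with output $L^{(j)}$. Let $B$ be $G_je^{L^{(j)}/\varepsilon'}$ minus the total cost paid since time 1. If $B\ge K_j/\eta^2$, the round ends with a *top-up*, namely $\mathrm{Test}(L^{(j)}-\eta,B,t_j)$.

Let $J\ge\mu$. Let $j^*$ be the least index such that $\mu2^j\ge3G_je^{1/\varepsilon'}$ for all $j\ge j^*$. Since $1/\varepsilon'\le1/\varepsilon+2$, round $j^*$ ends within the claimed number of steps.

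For $j\ge j^*$ and small $\varepsilon$ we have $14\gamma_j\le\eta$. By Lemma 6, such a search returns $L^{(j)}\ge\rho^*-\eta$, costs at least $K_j/\eta^2$, and has shortfall $\lesssim mK_j/\eta$ at all times. By Lemma 5(c), any top-up that follows it spends its whole budget.

Fix a time in a round $P>j^*$, with totals $C$ and $X$, and put $G=G_{j^*}$. Whether or not round $j^*$ had a top-up, $C\ge(1-\eta)Ge^{L^{(j^*)}/\varepsilon'}$. Hence
$$G\le2C,\qquad Ge^{\rho^*/\varepsilon'}\le(1+O(\varepsilon^2))C,\qquad\sum_{j\le P}K_j\lesssim\eta^2C. \tag{9}$$
For the last bound, the terms with $j\le j^*$ sum to at most $\eta^3G$. For $j>j^*$ we have $K_j\lesssim K_{j-1}$, and $K_{j-1}$ is at most $\eta^2$ times the cost of search $j-1$.

The searches before round $j^*$ have shortfall at most their cost, which is $\lesssim\eta G\lesssim\eta C$. By (9), the later searches have total shortfall $\lesssim m\eta C$.

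Let $z_j$ be the cost paid so far in the top-up of round $j$. In that round $w(z)\le\eta z+K_j/\eta$. By Lemma 5(a) and (9), the top-ups have total shortfall at most
$$\sum_{j<j^*}(\rho^*-L^{(j)})z_j+O(\eta C).$$
For any $v$, the top-ups with $j<j^*$ and $L^{(j)}\le v$ together cost at most $Ge^{v/\varepsilon'}+1$, because this bounds the total cost at the end of the last of them. Therefore
$$\sum_{j<j^*}(\rho^*-L^{(j)})z_j\le\int_0^{\rho^*}\big(Ge^{v/\varepsilon'}+1\big)\,dv\le\varepsilon'Ge^{\rho^*/\varepsilon'}+1 .$$
Using (9) and $1\le\eta G$, we conclude that
$$X/C\le\varepsilon-\varepsilon^2+O(\varepsilon^3\ln(1/\varepsilon))\le\varepsilon .\qquad\square$$

**Remark 1.** The obstruction requires both the horizon and $\mu$ to be unknown. A learner told $\mu$ can take $t_j=\lceil\Gamma4^j/\mu\rceil$ in the proof of Theorem 2(ii). That proof then runs with $\beta=2$ and $\mu$ replaced by $1$, and gives accuracy after $\tilde O(\Gamma/(\mu\varepsilon^2))$ steps.

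The obstruction is also specific to earning the ratio. To estimate it, restart the learner of Theorem 1(ii) on doubling horizons and report the latest search output. By Lemma 6(b), the error at time $n$ is of order $\sqrt{\Gamma/(Jn)}$ at most, up to logarithms, with no knowledge of $n$, $\varepsilon$ or $J$.

## A. Appendix

This appendix states the standard facts used in the proofs.

### A.1. Communicating MDPs

**Lemma A.1.1** (Puterman, 1994; Bartlett and Tewari, 2009). *Consider a finite MDP of diameter at most $D$ whose rewards $f$ lie in an interval of length $b$. Its optimal gain is $g=\max_x\langle x,f\rangle$, the maximum being over invariant state-action distributions. There is an $h:\mathcal S\to[0,bD]$ with $g+h(s)=\max_a\{f(s,a)+p(\cdot\mid s,a)h\}$ for all $s$.*

### A.2. Concentration

**Lemma A.2.1.** *The mean $\hat\theta$ of $m$ independent Bernoulli$(\theta)$ variables satisfies $|\sqrt{\hat\theta}-\sqrt\theta|\le2\sqrt{\ell/m}$ with probability at least $1-2e^{-\ell}$.*

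This follows from Bernstein's inequality in the form $|\hat\theta-\theta|\le\sqrt{2\theta\ell/m}+\ell/m$.

**Lemma A.2.2** (Freedman, 1975). *Let $\xi_i\le H$ be martingale differences with conditional variances $v_i$, and let $0<\lambda\le1/H$. With probability at least $1-e^{-\ell}$, we have $\sum_{i\le n}\xi_i\le\lambda\sum_{i\le n}v_i+\ell/\lambda$ for all $n$.*

### A.3. The Binomial Distribution

**Lemma A.3.1.** *If the mean of a binomial distribution is an integer, then it is a median (Kaas and Buhrman, 1980). Moreover, $\Pr(\mathrm{Bin}(m,\theta)=y)\le\kappa_1/\sqrt{m+1}$ for all $m,y\ge0$ and $\theta\in[0.01,0.99]$, by Stirling's formula.*
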